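# When to Gossip in Hybrid Local SGD: Tight Rates and Order-Optimal Schedules for Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid local SGD (HL-SGD) saves uplink traffic in federated learning by letting devices gossip inside clusters and uploading from only a sample of them. Guo et al. (2022), who proposed it, left open how it converges with less frequent gossip and how gossip should be tuned. For every placement of gossip steps within a round, we determine the worst-case number of rounds needed to reach a small gradient norm $\varepsilon$. We consider smooth nonconvex problems with fixed positive bounds on noise and dissimilarity, a constant learning rate, one schedule for all rounds, and at least two clusters sharing a mixing matrix $W$. The bounds match up to universal constants for transitive $W$, and up to a factor depending on the cluster size otherwise. Under partial participation and inexact mixing, one gossip step every $l$ updates needs $\Theta(\varepsilon^{-7/2})$ communication steps at its best tuning. The best schedule needs $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$ if $W$ has an eigenvalue in $(0,1)$, and $\Theta(\varepsilon^{-3})$ if it does not.

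## 1 Introduction

In federated learning (FL), device-to-server (D2S) links are often much slower than device-to-device (D2D) links. HL-SGD (Guo et al., 2022) exploits this difference. Devices alternate SGD updates with gossip inside their cluster, and the server periodically averages a few models sampled from each cluster.

Guo et al. prove upper bounds for one gossip step per update. Their Appendix E proposes several gossip steps per update to make sampling harmless. Their Appendix F tests one gossip step every $l$ updates and leaves its analysis and runtime-optimal tuning open. We ask how far their bounds can be improved, both by better analysis and by better timing of the gossip.

Gossip has two jobs in HL-SGD. During a round it limits model drift, and at the end of the round it makes the sampled models representative. Evenly spaced gossip does the first job well and the second poorly.

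The natural remedy is a burst of gossip just before the upload, but this is not always optimal. Take three devices with constant but different gradients, each averaging with its clockwise neighbor. No burst at the end of the round brings them to exact agreement. However, the mixing matrix satisfies $8W^3+I=9J$, where $J$ is exact averaging. So they agree exactly if they take eight local steps, gossip three times, and then take one more local step. We characterize the networks on which timing has this power.

Our contributions, under the assumptions listed in the abstract, are as follows.

- We prove matching upper and lower bounds for every gossip schedule. For the original algorithm, with $K$ clusters and $\tau$ updates per round, they reduce the sampling variance term of Guo et al. by a factor of at least $K\tau$.
- For transitive matrices whose slowest mode has a positive eigenvalue, we show that evenly spaced gossip followed by a final burst minimizes the runtime up to a universal constant, for all link costs.
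- For every admissible mixing matrix, we determine how the optimal communication cost grows as $\varepsilon\to0$. It is governed by the largest eigenvalue in $(0,1)$ rather than by the spectral gap.

## 2 Background and Related Work

Upper bounds for gossip combined with server averaging appear in Chen et al. (2021), Lin et al. (2021) and Guo et al. (2022). Lin et al. also adapt the number of consensus steps, for strongly convex losses. The closest upper bound to ours is that of Rodio et al. (2025). They use one gossip step per update and sample from all devices rather than per cluster. Their intra-cluster sampling term already decreases with the server period and the total sample size. These works do not give a matching lower bound or optimize over all schedules. Spiridonoff et al. (2021) and Qin et al. (2022) study uneven communication times for local SGD with exact averaging.

Lower bounds for convex local SGD are given by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026). From the first two we borrow the use of a piecewise quadratic loss to turn disagreement into bias. Vogels et al. (2022) showed that the effect of gradient noise in gossip SGD depends on the whole spectrum, as it does here.

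Our scheduling problem leads to the *blind stopping rules* of Lovász & Winkler (1995; 1998), which stop a Markov chain at a time independent of its path. The eigenvalue criterion for exact mixing by such a rule is theirs. The underlying fact about polynomials with nonnegative coefficients is classical (Curtiss, 1918), and we prove the version we need. Our contribution is to show that these rules determine the communication complexity of HL-SGD. Chebyshev acceleration (Scaman et al., 2017) uses signed coefficients, so it cannot be obtained by timing alone.

## 3 System Model

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Let $J=\frac1n\mathbf 1\mathbf 1^\top$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

There are $K\ge2$ clusters $\mathcal V_1,\dots,\mathcal V_K$, each with $n\ge2$ devices, and $N=Kn$. Device $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$. The global and cluster objectives are

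$$f=\frac1N\sum_{i=1}^N f_i,\qquad \bar f_k=\frac1n\sum_{i\in\mathcal V_k}f_i .$$

The initial model satisfies $f(x^0)-\inf f\le\Delta$.

All clusters use the same mixing matrix $W\in[0,1]^{n\times n}$, which need not be symmetric. We call $W$ *transitive* if the permutation matrices that commute with it act transitively on the devices. Examples are circulant matrices and uniform weights on tori and hypercubes. Set $\kappa=1$ if $W$ is transitive and $\kappa=1/n$ otherwise.

## 4 Hybrid Local SGD with a Gossip Schedule

A *schedule* is a vector $g=(g_1,\dots,g_\tau)$ of nonnegative integers. It prescribes $g_s$ gossip steps after the $s$-th update, for a total of $G=\sum_s g_s$ per round.

**Algorithm 1** (HL-SGD with schedule $g$, learning rate $\eta$ and sample size $1\le m\le n$). For $r=0,\dots,R-1$:

1. Every device sets $x_i^{r,0}=x^r$.
2. For $s=1,\dots,\tau$, every device takes one SGD step of size $\eta$. Each cluster then multiplies its stacked models by $W^{g_s}$, which gives $x_i^{r,s}$.
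3. The server draws $m$ devices from each cluster, uniformly without replacement and independently of everything else. It sets $x^{r+1}$ to the average of their models.

**Runtime.** Let $c_{\rm cp}$, $c_{\rm d2d}$ and $c_{\rm d2s}$ be the times for an update, a gossip step and a server aggregation. The runtime is

$$R\,(\tau c_{\rm cp}+Gc_{\rm d2d}+c_{\rm d2s}).\tag{1}$$

We call $R(G+1)$ the number of *communication steps*.

**Earlier algorithms as special cases.** The original HL-SGD has $g_s=1$ for all $s$. Local SGD with sampling has $g=0$. A *periodic* schedule has $\tau=lG$ and one gossip step after every $l$-th update.

## 5 Convergence Analysis

We use the assumptions of Guo et al. (2022), with the same constants in every cluster.

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Noise). Given the past, the stochastic gradients are unbiased, independent across devices, and have variance at most $\sigma^2$.

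**Assumption 3** (Mixing). $W$ is doubly stochastic and $\rho:=\|W-J\|_2<1$.

**Assumption 4** (Intra-cluster dissimilarity). For all $x$ and $k$, $\frac1n\sum_{i\in\mathcal V_k}\|\nabla f_i(x)-\nabla\bar f_k(x)\|^2\le\epsilon_L^2$.

**Assumption 5** (Inter-cluster dissimilarity). For all $x$, $\frac1K\sum_k\|\nabla\bar f_k(x)\|^2\le\alpha^2\|\nabla f(x)\|^2+\epsilon_g^2$, where $\alpha\ge1$.

We also use their error measure. With $\bar x^{r,s}=\frac1N\sum_i x_i^{r,s}$, let

$$\mathrm{Err}(\eta,R)=\sup\ \min_{0\le r<R,\ 0\le s<\tau}\mathbb E\|\nabla f(\bar x^{r,s})\|^2 .$$

The supremum is over all dimensions, objectives, gradient oracles and initial models that satisfy the assumptions. The matrix $W$, the schedule and $m$ are fixed.

### 5.1 Main Results

For $t<s$, let $k(t,s)=g_{t+1}+\dots+g_s$. This is the number of gossip steps applied by time $s$ to the gradient computed at time $t$. Define

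$$A_s=\sum_{t=0}^{s-1}\big(W^{k(t,s)}-J\big),\qquad b_s=\Big(\frac1n\sum_{t=0}^{s-1}\big\|W^{k(t,s)}-J\big\|^2\Big)^{1/2},$$

$$\bar a=\max_{V\in\mathbb R^{n\times n},\ \|V\|=1}\ \frac1\tau\sum_{s=0}^{\tau-1}\|A_sV\|,\qquad \bar b=\frac1\tau\sum_{s=0}^{\tau-1}b_s .$$

With $\gamma=\frac{n-m}{m(n-1)}$, the *variance* and *drift* of the schedule are

$$\mathcal S=\frac{\sigma^2}{N}+\frac{\gamma}{K\tau}\big(\|A_\tau\|_2^2\,\epsilon_L^2+b_\tau^2\sigma^2\big),\tag{2}$$

$$\mathcal D=(\tau-1)\epsilon_g+\sigma\sqrt{\frac{\tau-1}{n}}+\bar a\,\epsilon_L+\bar b\,\sigma .\tag{3}$$

**Theorem 1** (Rate of every schedule). *Let Assumptions 1–5 hold, and set*

$$\Psi=\frac{\Delta}{\eta\tau R}+\eta L\mathcal S+\eta^2L^2\mathcal D^2 .$$

*For every schedule, every $m$, every $R\ge1$ and every $0<\eta\le 1/(8\alpha L\tau)$,*

$$c\,\kappa\min\{L\Delta,\Psi\}\le\mathrm{Err}(\eta,R)\le12\min\{L\Delta,\Psi\}.$$

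*The lower bound holds for all $\eta\le1/(8L\tau)$.*

Let $R(\varepsilon)$ be the least $R$ such that $\mathrm{Err}(\eta,R)\le\varepsilon^2$ for some $\eta>0$. Here the learning rate is unrestricted.

**Corollary 1** (Round complexity). *Let Assumptions 1–5 hold with $\sigma,\epsilon_g>0$. There is a universal $c_0>0$ such that, whenever*

$$\varepsilon^2\le\varepsilon_0^2:=c_0\kappa\min\Big\{L\Delta,\ \frac{\epsilon_g^2}{\alpha^2},\ \frac{\sigma^2}{\alpha^2N}\Big\},$$

*every schedule satisfies*

$$c\kappa^2\,\frac{L\Delta}{\tau}\Big(\frac{\mathcal S}{\varepsilon^4}+\frac{\mathcal D}{\varepsilon^3}\Big)\le R(\varepsilon)\le C\,\frac{L\Delta}{\tau}\Big(\frac{\mathcal S}{\varepsilon^4}+\frac{\mathcal D}{\varepsilon^3}\Big).\tag{4}$$

Let $\lambda_+$ be the largest eigenvalue of $W$ in $(0,1)$, with $\lambda_+=0$ if there is none. Always $\lambda_+\le\rho$. Equality holds, for example, when $W$ is symmetric positive semidefinite. If $\lambda_+=\rho$, a single eigenvector attains the bound $\|W^k-J\|_2\le\rho^k$ for every $k$. In that case, with $0^0=1$,

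$$\|A_\tau\|_2=\sum_{t<\tau}\rho^{k(t,\tau)},\qquad \bar a=\frac1\tau\sum_{s<\tau}\sum_{t<s}\rho^{k(t,s)} .\tag{5}$$

For other matrices, the right sides of (5) are upper bounds.

**Comparison to the original analysis.** Take $g_s=1$, $\tau\ge2$ and $\lambda_+=\rho$. Put $D=\min\{\tau,1/(1-\rho)\}$ and $\beta=b_\tau^2\le\rho^2D$. Then

$$\mathcal S\asymp\frac{\sigma^2}{N}+\frac{\gamma}{K\tau}\big(\rho^2D^2\epsilon_L^2+\beta\sigma^2\big),\qquad \mathcal D^2\asymp\tau^2\epsilon_g^2+\frac{\tau\sigma^2}{n}+\rho^2D^2\epsilon_L^2+\beta\sigma^2 .$$

Theorem 2 of Guo et al. has at least $\gamma(\rho D^2\epsilon_g^2+\rho^2D^2\epsilon_L^2+\rho D\sigma^2)$ in place of the second term of $\mathcal S$. It has $\tau\rho^2(D\epsilon_L^2+\sigma^2)$ in place of the last two terms of $\mathcal D^2$. Thus the sampling term improves by at least $K\tau$ and does not involve $\epsilon_g$, while the intra-cluster drift improves by at least $\tau/D$. For transitive $W$, only constants can be improved further.

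In particular, $\mathcal S=O(\sigma^2/N)$ exactly when $\tau=\Omega\big(n\gamma(\rho^2D^2\epsilon_L^2/\sigma^2+\beta)\big)$. For $\sigma>0$ and any $\rho<1$, this holds once $\tau$ is large. The condition $\rho\le\min\{m,\tau-1\}/(4N)$ in their Corollary 1 is therefore unnecessary.

### 5.2 Optimal Schedules

When $\lambda_+=\rho$, one family of schedules is always near-optimal.

**Theorem 2** (Even spacing plus a final burst). *Let Assumptions 1–5 hold and $\lambda_+=\rho$. Given $\tau$ and $G$, define*

$$g^\star_s=\Big\lfloor\frac{6Gs}{\tau}\Big\rfloor-\Big\lfloor\frac{6G(s-1)}{\tau}\Big\rfloor+G\,\mathbb 1\{s=\tau\}.$$

*This schedule uses $7G$ gossip steps. Compared with any schedule $g$ with $\tau$ updates and $G$ gossip steps, it has $\mathcal S^\star\le\mathcal S$ and $\mathcal D^\star\le12\mathcal D$.*

*If also $W$ is transitive and the conditions of Corollary 1 hold, its runtime (1) to accuracy $\varepsilon$ is at most a universal constant times that of $g$, for every $m$ and all costs.*

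For general matrices, the relevant quantity is the best mixing achievable by a blind stopping rule with at most $G$ steps:

$$\mu_G=\min\Big\{\Big\|\sum_{j=0}^G\pi_jW^j-J\Big\|_2:\ \pi_j\ge0,\ \sum_j\pi_j=1\Big\}.$$

We also define an integer $G_0$ as a sum over the eigenvalues of $W$, counted with multiplicity. An eigenvalue in $(-1,0]$ contributes $1$. A nonreal eigenvalue with argument $\theta\in(0,\pi)$ contributes $\lceil\pi/\theta\rceil$. The others contribute nothing.

In the next two results, $\Theta$ and $O$ hide dependence on the problem constants, $K$, $m$ and $W$, but not on $\varepsilon$ or $G$.

**Theorem 3** (Trading gossip for server rounds). *Let Assumptions 1–5 hold with $\sigma,\epsilon_g,\epsilon_L>0$. Let $m<n$ and $\varepsilon\le\varepsilon_0$.*

1. *The minimum of $R(\varepsilon)$ over all $\tau$ and all schedules with at most $G$ gossip steps is $\Theta(\varepsilon^{-3}+\mu_G^2\,\varepsilon^{-4})$.*
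2. *If $\lambda_+>0$, then $\lambda_+^G\le\mu_G\le C_W(G+1)^n\lambda_+^G$ for a constant $C_W$. If $\lambda_+=0$, then $\mu_G=0$ for all $G\ge G_0$.*
3. *If $W\ne J$, the minimum of $R(\varepsilon)$ over periodic schedules with $G\ge1$ gossip steps is $\Theta(\varepsilon^{-3}+G^{-2}\varepsilon^{-4})$.*

**Corollary 2** (Communication complexity). *Let Assumptions 1–5 hold with $\sigma,\epsilon_g,\epsilon_L>0$ and $W\ne J$. As $\varepsilon\to0$, the least number of communication steps is given by Table 1. Each entry is attained with $R\tau=O(\varepsilon^{-4})$ updates per device, which is the least possible order.*

Table 1: Communication steps after tuning $\eta$, $\tau$ and the schedule within each class.

| Participation | Schedules | $\min R(\varepsilon)(G+1)$ |
|---|---|---|
| $m<n$ | gossip after every update | $\Theta(\varepsilon^{-4})$ |
| $m<n$ | periodic | $\Theta(\varepsilon^{-7/2})$ |
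| $m<n$ | all, when $\lambda_+>0$ | $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$ |
| $m<n$ | all, when $\lambda_+=0$ | $\Theta(\varepsilon^{-3})$ |
| $m=n$ | all | $\Theta(\varepsilon^{-3})$ |

Theorem 3 also gives the number of gossip steps per round needed to retain the $O(\varepsilon^{-3})$ server rounds of full participation. Periodic schedules need $\Theta(\varepsilon^{-1/2})$. The best schedule needs at most $G_0$ if $\lambda_+=0$, and otherwise

$$G=(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log(1/\lambda_+)} .\tag{6}$$

## 6 Examples

**Symmetric weights.** Suppose $W$ is symmetric with positive diagonal, and some pair of devices is not linked. That pair gives a positive definite $2\times2$ principal submatrix, so $\lambda_+>0$ by interlacing. The logarithm in Table 1 is then unavoidable, even if only one device per cluster is left out.

**Rings with symmetric weights.** On a ring with $n\ge5$ devices, the vector with entries $e^{2\pi\mathrm ij/n}$ is orthogonal to $\mathbf 1$ and has Rayleigh quotient at least $\cos(2\pi/n)$. Hence $\lambda_+\ge\cos(2\pi/n)$, and (6) is $\Omega(n^2\log(1/\varepsilon))$.

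**Rings with one-way weights.** On the same links, take $W=(I+P)/2$, where $P$ is the cyclic shift. Its eigenvalues are $\cos(\pi j/n)e^{\mathrm i\pi j/n}$ for $-n/2<j\le n/2$. Therefore $\lambda_+=0$ and

$$G_0\le1+\sum_{1\le j<n/2}\lceil n/j\rceil\le n(2+\ln n),$$

independently of $\varepsilon$. For the eight-device rings in the experiments of Guo et al., $G_0=16$.

The one-way matrix has $\rho=\cos(\pi/n)$. For $n\ge5$, this exceeds the value $(1+2\cos(2\pi/n))/3$ for the symmetric ring with weights $1/3$. The matrix with the worse spectral gap thus has the better communication complexity as $\varepsilon\to0$.

## 7 Conclusion

We have determined the worst-case round complexity of HL-SGD at small target accuracies for every gossip schedule. Under partial participation and inexact mixing, periodic gossip loses a polynomial factor in communication. The best timing loses a logarithm or only a constant, depending on whether $W$ has an eigenvalue in $(0,1)$.

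These separations concern the communication part of the runtime, since computation remains of order $\varepsilon^{-4}$. The lower bounds apply to Algorithm 1 at a fixed noise level. They do not cover growing batch sizes, varying learning rates, server step sizes or gradient tracking.

## A Preliminaries

Put $h=\eta L\tau$, $\mathbf W=I_K\otimes W$ and $\Pi=I_K\otimes J$. Let $J_N$ be the $N\times N$ averaging matrix.

For a matrix or vector $X$ with $M$ rows, let $|X|=\|X\|/\sqrt M$. For a vector, let $|X|_1$ be the mean absolute value of its entries. Doubly stochastic matrices increase neither norm.

We have $A_sJ=0$. Also, $\|A_sV\|$ depends only on $VV^\top$. Hence $\frac1\tau\sum_{s<\tau}\|A_sV\|\le\bar a\|V\|$ for $V$ with any number of columns.

**Dynamics within a round.** Fix a round. Stack the models, exact gradients and gradient noises at time $s$ as the rows of $X^s$, $\nabla F(X^s)$ and $\Xi^s$. Since the rows of $X^0$ are equal,

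$$X^s=X^0-\eta\sum_{t<s}\mathbf W^{k(t,s)}\big(\nabla F(X^t)+\Xi^t\big).\tag{7}$$

**Sampling.** The variance formula for sampling without replacement, applied independently in each cluster, gives

$$\mathbb E[x^{r+1}\mid X^\tau]=\bar x^{r,\tau},\qquad \mathbb E\big[\|x^{r+1}-\bar x^{r,\tau}\|^2\mid X^\tau\big]=\frac\gamma K\,|(I-\Pi)X^\tau|^2 .\tag{8}$$

## B Convergence Analysis

### B.1 Upper Bound in Theorem 1

Condition on the history up to $x=x^r$, and write $\nabla=\nabla f(x)$. For a random matrix, let $[X]=(\mathbb E|X|^2)^{1/2}$. Define

$$\delta=\frac1\tau\sum_{s<\tau}[X^s-X^0],\qquad E^t=\nabla F(X^t)-\nabla F(X^0).$$

Smoothness gives $\sum_{t<\tau}[E^t]\le\tau L\delta$.

**Drift.** In (7), substitute $\nabla F(X^t)=\nabla F(X^0)+E^t$ and use $\sum_{t<s}\mathbf W^{k(t,s)}=s\Pi+I_K\otimes A_s$. Assumptions 4 and 5 give

$$|\Pi\nabla F(X^0)|\le\alpha\|\nabla\|+\epsilon_g,\qquad \frac1\tau\sum_{s<\tau}|(I_K\otimes A_s)\nabla F(X^0)|\le\bar a\epsilon_L .$$

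For the second inequality, place the $K$ centered gradient blocks side by side as one matrix $V$.

The noises are orthogonal across times and devices, and $\|W^k\|^2=1+\|W^k-J\|^2$. Therefore

$$\Big[\sum_{t<s}\mathbf W^{k(t,s)}\Xi^t\Big]^2\le\sigma^2\Big(\frac sn+b_s^2\Big).$$

Averaging over $s$ gives $\delta\le\eta\big(\frac\tau2\alpha\|\nabla\|+\mathcal D\big)+h\delta$. Since $h\alpha\le1/8$,

$$L^2\delta^2\le\tfrac1{98}\|\nabla\|^2+3\eta^2L^2\mathcal D^2 .\tag{9}$$

**Descent.** Equation (7) also gives

$$[(I-\Pi)X^\tau]\le\eta\big(\|A_\tau\|_2\epsilon_L+b_\tau\sigma+\tau L\delta\big).$$

Moreover, $\bar x^{r,\tau}-x=-\eta\tau\nabla-\eta\sum_t\bar E^t-\eta\sum_t\bar\Xi^t$, where bars denote averages of rows. Using (8) and $\gamma/K\le1$, we obtain

$$\mathbb E\langle\nabla,x^{r+1}-x\rangle\le-\tfrac{\eta\tau}2\|\nabla\|^2+\tfrac{\eta\tau}2L^2\delta^2,$$

$$\mathbb E\|x^{r+1}-x\|^2\le3\eta^2\tau^2\big(\|\nabla\|^2+2L^2\delta^2\big)+3\eta^2\tau\mathcal S .$$

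The descent lemma, $h\le1/8$ and (9) now yield

$$\begin{aligned}\frac{\mathbb Ef(x^{r+1})-f(x)}{\eta\tau}&\le-\tfrac5{16}\|\nabla\|^2+\tfrac78L^2\delta^2+\tfrac32\eta L\mathcal S\\&\le-\tfrac14\|\nabla\|^2+3\eta^2L^2\mathcal D^2+\tfrac32\eta L\mathcal S .\end{aligned}$$

Summing over rounds gives a bound at the server's own iterates:

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\le\frac{4\Delta}{\eta\tau R}+6\eta L\mathcal S+12\eta^2L^2\mathcal D^2 .\tag{10}$$

Together with $\|\nabla f(x^0)\|^2\le2L\Delta$, this proves the upper bound. ∎

### B.2 Lower Bound in Theorem 1

Assume $h\le1/8$. Since Err is a supremum, it suffices to treat each term of $\Psi$ with its own instance. All instances are one-dimensional and satisfy Assumption 5 with $\alpha=1$.

**Proposition 1.** $\mathrm{Err}\ge\frac14\min\{L\Delta,\ \Delta/(\eta\tau R)\}$.

*Proof.* Let $L'=\min\{L,1/(2\eta\tau R)\}$. Take $f_i(x)=L'x^2/2$, no noise, and $x^0=\sqrt{2\Delta/L'}$. After $t\le\tau R$ updates, every model equals $(1-\eta L')^tx^0\ge x^0/2$. The squared gradient is therefore at least $L'\Delta/2$. ∎

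**Proposition 2.** $\mathrm{Err}\ge c\kappa\min\{L\Delta,\ \eta^2L^2\mathcal D^2\}$.

*Proof.* Let $\phi(x)=\frac L4\big(x^2+\max\{x,0\}^2\big)$. It is $L$-smooth, and

$$\phi'(x)=\tfrac{3L}4x+\tfrac L4|x|,\qquad |\phi'(x)|\ge\tfrac L2|x| .$$

Take $f_i(x)=\phi(x)+v_ix$ with $\sum_iv_i=0$, so that $f=\phi$. The noise is either zero or independent $\mathcal N(0,\sigma^2)$. Define

$$y^s=-\eta\sum_{t<s}\big(\mathbf W^{k(t,s)}-J_N\big)(v+\Xi^t),\qquad Y=\frac1\tau\sum_{s<\tau}\mathbb E|y^s|_1 .$$

*Step 1: the devices disagree in every round.* Let $e^s=(I-J_N)X^s$. The matrix $\mathbf W^k-J_N$ annihilates constant vectors and has norm at most $2$ for $|\cdot|_1$. Subtracting $\phi'(\bar x^{r,t})\mathbf 1$ inside (7) therefore gives

$$|e^s-y^s|_1\le2\eta L\sum_{t<s}|e^t|_1 .$$

Also $|e^s|_1\le2|X^s|_1$. Hence, wherever the round starts,

$$\frac1\tau\sum_{s<\tau}\mathbb E|X^s|_1\ge\frac{Y}{2(1+2h)}\ge\frac{2Y}5 .$$

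*Step 2: disagreement keeps the mean away from zero.* Let $u_s=-\mathbb E\bar x^{r,s}$. Gossip preserves the average, so

$$u_{s+1}=\big(1-\tfrac34\eta L\big)u_s+\tfrac14\eta L\,\mathbb E|X^s|_1 .\tag{11}$$

By (8), the value $u_\tau$ of one round is the value $u_0$ of the next.

Let $u_*=\min\{Y/12,\sqrt{\Delta/L}\}$ and $x^0=-u_*$, which satisfies the gap bound. If $u_0\ge u_*$, then (11) gives $u_s\ge(1-h)u_*$ throughout the round, and

$$u_\tau\ge(1-h)\big(u_*+hY/10\big)\ge u_* .$$

By induction, $u_s\ge\frac78u_*$ at all times. Jensen's inequality then gives $\mathrm{Err}\ge L^2u_*^2/6$.

*Step 3: some choice of $v$ and noise has $Y\ge c\sqrt\kappa\,\eta\mathcal D$.* We use three choices.

(a) Take no noise. Let $v_i=\epsilon_g$ on $\lfloor K/2\rfloor$ clusters, $v_i=-\epsilon_g$ on as many others, and $v_i=0$ on any remaining cluster. Then $y^s=-\eta sv$, so $Y\ge\eta(\tau-1)\epsilon_g/3$.

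(b) Take $v=0$ and Gaussian noise. The entries of $y^s$ are centered Gaussians. Their mean variance in each cluster is

$$\eta^2\sigma^2\Big(b_s^2+\frac sn-\frac sN\Big)\ge\eta^2\sigma^2\Big(b_s^2+\frac s{2n}\Big).$$

If $W$ is transitive, the variances are all equal. In general, the mean of $n$ nonnegative numbers is at least $n^{-1/2}$ times their root mean square. In both cases, $Y\ge c\sqrt\kappa\,\eta\sigma\big(\bar b+\sqrt{(\tau-1)/n}\big)$.

(c) Take no noise, and suppose $\bar a>0$. Let $V$ attain $\bar a$. We may assume $JV=0$, because $A_sJ=0$.

If $W$ is transitive with permutation group $\Gamma$, replace $V$ by the matrices $QV/\sqrt{\#\Gamma}$, $Q\in\Gamma$, placed side by side. This preserves $\|V\|$ and each $\|A_sV\|$, and it gives all rows of $A_sV$ the same norm. Whether or not $W$ is transitive, the mean row norm of $A_sV$ is now at least $\sqrt{\kappa/n}\,\|A_sV\|$.

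Let $w=Vz$, with $z$ standard Gaussian. Then

$$\mathbb E\,\frac1\tau\sum_{s<\tau}|A_sw|_1\ge\sqrt{\frac{2\kappa}{\pi n}}\,\bar a,\qquad \mathbb E|w|\le\frac1{\sqrt n}.$$

So some nonzero $w\perp\mathbf 1$ satisfies $\frac1\tau\sum_{s<\tau}|A_sw|_1\ge\sqrt{2\kappa/\pi}\,\bar a|w|$. Let $v$ equal $\epsilon_Lw/|w|$ in every cluster. Then $Y\ge\sqrt{2\kappa/\pi}\,\eta\bar a\epsilon_L$.

All three choices satisfy Assumptions 1–5, and the best of them proves the claim. ∎

**Proposition 3.** $\mathrm{Err}\ge c\kappa\min\{L\Delta,\ \eta L\mathcal S\}$.

*Proof.* Choose $w\perp\mathbf 1$ with $|w|=\epsilon_L$ and $|A_\tau w|=\|A_\tau\|_2\epsilon_L$. Let $v$ equal $w$ in every cluster. Take $f_i(x)=Lx^2/2+v_ix$ with independent $\mathcal N(0,\sigma^2)$ noise. With $\vartheta=1-\eta L$,

$$X^s=\vartheta^sx^r\mathbf 1-\eta\sum_{t<s}\vartheta^{s-1-t}\,\mathbf W^{k(t,s)}(v+\Xi^t).$$

Thus $x^{r+1}=\vartheta^\tau x^r+\omega$, where $\omega$ is centered and independent of $x^r$.

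Let $e^s\in\mathbb R^n$ be the expected deviation of a cluster's models from their average. By (8) and $\vartheta^{2\tau}\ge1-2h\ge3/4$,

$$\nu:=\mathbb E\omega^2\ge\frac34\eta^2\sigma^2\Big(\frac\tau N+\frac{\gamma b_\tau^2}K\Big)+\frac\gamma K|e^\tau|^2 .$$

By (7), $e^s=-\eta A_sw-\eta L\sum_{t<s}W^{k(t,s)}e^t$. Averaging over $s<\tau$ gives $\frac1\tau\sum_{s<\tau}|e^s|\le\frac87\eta\mathcal D$. Taking $s=\tau$ then gives $\eta\|A_\tau\|_2\epsilon_L\le|e^\tau|+\frac87h\eta\mathcal D$. Hence $\eta^2\tau\mathcal S\le2\nu+3h^2\eta^2\mathcal D^2$, or equivalently

$$\eta L\mathcal S\le\frac{2L^2\nu}h+3h\,\eta^2L^2\mathcal D^2 .\tag{12}$$

Start from $(x^0)^2=\min\{\nu/(2h),2\Delta/L\}$. Since $\mathbb E(x^{r+1})^2\ge(1-2h)\mathbb E(x^r)^2+\nu$, induction gives $\mathbb E(x^r)^2\ge(x^0)^2$. Within a round, $\mathbb E(\bar x^{r,s})^2\ge\frac34\mathbb E(x^r)^2$. So $\mathrm{Err}\ge c\min\{L\Delta,L^2\nu/h\}$.

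Combining this with (12) and Proposition 2 proves the claim. ∎

### B.3 Proof of Corollary 1

We first exclude large learning rates.

**Proposition 4.** *If $h>1/8$, then $\mathrm{Err}\ge c\min\{L\Delta,\epsilon_g^2,\sigma^2/N\}$ for every $R$.*

*Proof.* Consider $f_i(x)=Lx^2/2$ and $(x^0)^2=2\Delta/L$. If $\eta L\ge2$, the noiseless iterates never decrease in absolute value, so $\mathrm{Err}\ge2L\Delta$. If $\tau=1$, Gaussian noise gives $\mathbb E(x^r)^2\ge\eta^2\sigma^2/N$ for $r\ge1$, so $\mathrm{Err}\ge\min\{2L\Delta,\sigma^2/(64N)\}$.

Now let $\tau\ge2$ and $\eta L<2$. Use instance (a) of Proposition 2 with $L'=L/4$ in place of $L$. Set $p=\eta L'$, so that $p<1/2$ and $p\tau>1/32$.

Each cluster stays in consensus. The gap $d_s$ between clusters with opposite signs of $v$ satisfies $d_0=0$ and $d_{s+1}\ge(1-p)d_s+2\eta\epsilon_g$. Also $|X^s|_1\ge d_s/3$. With $M=\epsilon_g/(6L')$ and $u_0\ge0$, equation (11) gives

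$$u_{s+1}\ge(1-p)u_s+pM\big(1-(1-p)^s\big).$$

Let $Z_s$ be binomial with parameters $s$ and $p$. Solving the recursion gives

$$u_s\ge u_0\,\mathbb P(Z_s=0)+M\,\mathbb P(Z_s\ge2).$$

Splitting the $\tau$ trials into two groups of at least $\tau/3$ shows that $\mathbb P(Z_\tau\ge2)\ge c_1:=(1-e^{-1/96})^2$. Moreover, $\mathbb P(Z_s=1)\le\mathbb P(Z_s\text{ is odd})\le1/2$.

Start at $x^0=-u_*$, where $u_*=\min\{c_1M,\sqrt{\Delta/L}\}$. Every round then has $u_0\ge u_*$ and $u_s\ge u_*/2$. Hence $\mathrm{Err}\ge(L'u_*/4)^2$. ∎

For the lower bound in (4), suppose $\mathrm{Err}(\eta,R)\le\varepsilon^2$. If $c_0$ is small enough, Proposition 4 forces $h\le1/8$, and Theorem 1 then forces $\Psi\le\tilde\varepsilon^2:=\varepsilon^2/(c\kappa)$. Therefore

$$R\ge\frac{\Delta}{\eta\tau\tilde\varepsilon^2},\qquad \frac1\eta\ge L\max\Big\{\frac{\mathcal S}{\tilde\varepsilon^2},\frac{\mathcal D}{\tilde\varepsilon}\Big\}.$$

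Substituting the second inequality into the first proves the lower bound.

For the upper bound, take

$$\eta=\min\Big\{\frac{\varepsilon^2}{18L\mathcal S},\frac{\varepsilon}{6L\mathcal D}\Big\},\qquad R=\Big\lceil\frac{12\Delta}{\eta\tau\varepsilon^2}\Big\rceil .$$

If $\tau\ge2$, then $h\le\varepsilon/(3\epsilon_g)$. If $\tau=1$, then $h\le N\varepsilon^2/(18\sigma^2)$. In both cases $h\alpha\le1/8$, so (10) applies and gives error at most $\varepsilon^2$. The quantity inside the ceiling is at least one, so rounding costs at most a factor of two. ∎

## C Proofs for Optimal Schedules

### C.1 Proof of Theorem 2

By (5), the schedule enters $\mathcal S$ and $\mathcal D$ only through the sums $\sum_{t<s}\psi(k(t,s))$, for the two nonincreasing functions

$$\psi(k)=\rho^k\quad\text{and}\quad\psi(k)=\tfrac1n\|W^k-J\|^2 .$$

Since $k^\star(t,\tau)\ge G\ge k(t,\tau)$, we have $\mathcal S^\star\le\mathcal S$. If $\tau=1$ or $G=0$, the drifts are equal. Assume from now on that $\tau\ge2$ and $G\ge1$.

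Call $s$ *crowded* if $k(t,s)>6G(s-t)/\tau$ for some $t<s$. Select such an interval $(t,s]$ for the largest crowded $s$, and repeat among the indices at most $t$. The selected intervals are disjoint and cover all crowded indices. They contain at most $G$ gossip steps, so their total length is less than $\tau/6$. There are at least $\tau/3$ integers in $[\tau/2,\tau-1]$, and hence at least $\tau/6$ of them are not crowded.

Put $T=\sum_{j=1}^\tau\psi(\lfloor6Gj/\tau\rfloor)$. If $s\ge\tau/2$ is not crowded, then $k(s-j,s)\le\lfloor6Gj/\tau\rfloor$ for all $j\le s$. Monotonicity of $\psi$ gives

$$\sum_{t<s}\psi(k(t,s))\ge T/2 .$$

On the other hand, $k^\star(s-j,s)\ge\lfloor6Gj/\tau\rfloor$ for every $s$, so $\sum_{t<s}\psi(k^\star(t,s))\le T$.

Averaging over $s$ gives $\bar a^\star\le12\bar a$ and $\bar b^\star\le6\sqrt2\,\bar b$. Thus $\mathcal D^\star\le12\mathcal D$. The runtime claim follows from (1) and (4). ∎

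### C.2 Proof of Theorem 3

**Part 1.** Given a schedule, let $\pi_j$ be the fraction of times $t<\tau$ with $k(t,\tau)=j$. Then

$$A_\tau/\tau=\sum_j\pi_jW^j-J,$$

so $\|A_\tau\|_2\ge\tau\mu_G$. If $\tau\ge2$, then $\mathcal D/\tau\ge\epsilon_g/2$, and (4) gives

$$R(\varepsilon)=\Omega\big(\varepsilon^{-3}+\|A_\tau/\tau\|_2^2\,\varepsilon^{-4}\big).\tag{13}$$

If $\tau=1$, then $\mathcal S\ge\sigma^2/N$ gives $R(\varepsilon)=\Omega(\varepsilon^{-4})$, so (13) still holds.

Every schedule has $\bar a\le\tau$ and $b_s^2\le s$. Hence (4) also gives

$$R(\varepsilon)=O\big(\varepsilon^{-3}+\|A_\tau/\tau\|_2^2\,\varepsilon^{-4}\big)\quad\text{whenever }\tau\ge1/\varepsilon .\tag{14}$$

Take $\tau=\lceil1/\varepsilon\rceil$, and let $\pi$ attain $\mu_G$. Round its cumulative sums down to multiples of $1/\tau$. This gives a distribution $\pi'$ with $|\pi'_j-\pi_j|\le1/\tau$.

List each $j$ exactly $\tau\pi'_j$ times, in nonincreasing order $k_0\ge\dots\ge k_{\tau-1}$. Set $k_\tau=0$ and $g_s=k_{s-1}-k_s$. This schedule uses at most $G$ gossip steps and has $k(t,\tau)=k_t$. Therefore

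$$\|A_\tau/\tau\|_2\le\mu_G+\frac1\tau\sum_{j\ge0}\rho^j=\mu_G+O(\varepsilon),$$

and (14) completes the proof.

**Part 2.** If $\lambda_+>0$, a corresponding eigenvector is orthogonal to $\mathbf 1$. Testing on it gives $\mu_G\ge\min_\pi\sum_j\pi_j\lambda_+^j=\lambda_+^G$.

For the upper bounds, let $B$ be the restriction of $W$ to the invariant subspace $\mathbf 1^\perp$. All its eigenvalues have modulus less than one. Factor its characteristic polynomial as $\chi_+\chi_0$, where $\chi_+$ collects the positive real roots.

To each real root $\lambda\le0$ of $\chi_0$, assign the polynomial $z-\lambda$. To each conjugate pair $\varrho e^{\pm\mathrm i\theta}$ with $\varrho>0$ and $0<\theta<\pi$, assign

$$\sin((\ell-1)\theta)\,z^\ell-\varrho\sin(\ell\theta)\,z^{\ell-1}+\varrho^\ell\sin\theta,\qquad \ell=\lceil\pi/\theta\rceil .$$

Its coefficients are nonnegative, because $0<(\ell-1)\theta<\pi\le\ell\theta<2\pi$. It vanishes at $\varrho e^{\pm\mathrm i\theta}$ by the sine subtraction formula.

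Let $q$ be the product of these polynomials, with multiplicity, normalized so that $q(1)=1$. Then $q$ has nonnegative coefficients, has degree $G_0$, and is divisible by $\chi_0$. The Cayley–Hamilton theorem gives $\chi_+(B)q(B)=0$.

For $G\ge G_0$, take $\pi$ to be the coefficient vector of $z^{G-G_0}q(z)$. Then $\mu_G\le\|B^{G-G_0}q(B)\|_2$.

If $\lambda_+=0$, then $\chi_+=1$, so $q(B)=0$ and $\mu_G=0$. Otherwise, the range of $q(B)$ lies in the generalized eigenspaces of the positive eigenvalues. The Jordan form gives $\|B^jq(B)\|_2=O\big((j+1)^n\lambda_+^j\big)$. Enlarging $C_W$ covers the finitely many $G<G_0$.

**Part 3.** Let $H=W-J$. A periodic schedule has $A_\tau/\tau=\frac1G\sum_{j=1}^GH^j$. Since $(I-H)\sum_{j=1}^GH^j=H-H^{G+1}$ and $\|H\|_2=\rho\in(0,1)$,

$$\frac{\rho(1-\rho)}{2G}\le\|A_\tau/\tau\|_2\le\frac{\rho}{(1-\rho)G}.$$

Apply (13) for the lower bound, and (14) with $l=\lceil1/(\varepsilon G)\rceil$ for the upper bound. ∎

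### C.3 Proof of Corollary 2

Since $\mathcal S\ge\sigma^2/N$, equation (4) gives $R(\varepsilon)\tau=\Omega(\varepsilon^{-4})$ for every schedule. As in the proof of (13), $R(\varepsilon)=\Omega(\varepsilon^{-3})$ for every $m$. We take the rows of Table 1 in order.

1. Gossip after every update means $G\ge\tau$, which gives the lower bound. It is attained with $\tau=G=1$.
2. For periodic schedules, the cost is $\Theta(G\varepsilon^{-3}+G^{-1}\varepsilon^{-4})$. Its minimum has order $\varepsilon^{-7/2}$, attained with $G$ and $l$ of order $\varepsilon^{-1/2}$.
3. Let $\lambda_+>0$ and $G_\varepsilon=\log(1/\varepsilon)/\log(1/\lambda_+)$. If $G\le G_\varepsilon/4$, Theorem 3 gives $R(\varepsilon)=\Omega(\varepsilon^{-7/2})$. Otherwise, $R(\varepsilon)G=\Omega(\varepsilon^{-3}G_\varepsilon)$. The choice $G=\lceil G_\varepsilon\rceil$ has $\mu_G^2=O(\varepsilon)$ and attains the bound.
4. If $\lambda_+=0$, take $G=G_0$.
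5. If $m=n$, then $\gamma=0$. Take $G=0$ and $\tau=\lceil1/\varepsilon\rceil$ in (4).

The first choice has $R\tau=O(\varepsilon^{-4})$. The others have $R=O(\varepsilon^{-3})$ and $\tau=O(1/\varepsilon)$, so they satisfy the same bound. ∎
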